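# RATES OF WELL-POSEDNESS FOR OPTIMIZATION WITH AN AFFINE VECTOR VARIATIONAL INEQUALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how slowly minimizing sequences can converge in an optimization problem constrained by a vector variational inequality. The data are affine, the sets are polytopes and the solution is unique. Let the constraint have $m\ge2$ criteria and $n\ge2$ variables, and put $k=\min\{m-1,n\}$. We prove that the worst Hölder order is exactly $n$ for $m=2$, and lies between $\max\{n/(4k),2^{1/5}\}^k$ and $(22n/k)^k$ in general. The lower bounds already hold for a linear function on the Pareto set of quadratics whose Hessians are arbitrarily close to the identity, although the constraint then has a Lipschitz error bound with constant 2. With diagonal Hessians and enough criteria, the order can still be exponential in $n$. If uniqueness is dropped and $n,m$ are unrestricted, the solution set of such a problem can be homeomorphic to any nonempty compact real algebraic set.

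*Mathematics Subject Classification*: 49J40, 49K40, 90C29, 90C31.

*Key words and phrases*: Vector variational inequality constraint, Well-posedness, Optimization over the Pareto set, Łojasiewicz exponent.

## 1. Introduction

A minimization problem is well-posed in the sense of Tykhonov [15] when it has one solution and every minimizing sequence converges to it. Lignola and Morgan [8] adapted this notion to problems constrained by a variational inequality. Fang and Huang [6] extended it to vector optimization problems with a vector variational inequality constraint (for short, VOPVVIC). For smooth convex criteria, this class is closely related to optimization over the efficient set [2] and to semivectorial bilevel optimization [3]. By [6, Theorem 4.1], under compactness, continuity and closedness assumptions, generalized well-posedness passes from the constraint to the constrained problem. That statement is qualitative, and one may ask whether a rate of convergence passes as well.

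Rates for the constraint alone have received much attention. Error bounds are known for strongly convex criteria [14], for polynomial vector optimization [12] and for polynomial variational inequalities [5]. Such bounds underlie penalty methods (see, e.g., [4, 9]). Algorithms for optimization on the Pareto set of strongly convex criteria are studied in [13]. For the constrained problem itself, the closest results known to us are the effective Łojasiewicz inequalities of Kollár [7] and of Basu and Mohammad-Nezhad [1]. For affine data, inequalities of this type give an order that is exponential in the total number of variables, parameters and weights. They give $n^{O(m)}$ when there is no parameter and the variables can be eliminated by Cramer's rule. They do not say whether a large order can occur over a well-conditioned constraint.

We show that it can, and we determine how large it can be. For affine problems on polytopes with a unique solution, let $\Gamma(n,m)$ be the worst order. For $n,m\ge2$ and $k=\min\{m-1,n\}$ we prove
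$$
\Gamma(n,2)=n,\qquad \max\Big\{\frac n{4k},\,2^{1/5}\Big\}^k\le\Gamma(n,m)\le\Big(\frac{22n}{k}\Big)^k. \tag{1}
$$
Thus $\log\Gamma(n,m)$ equals $k\log(2n/k)$ up to absolute constant factors. We do not find the exact value for $m\ge3$. The upper bound needs no monotonicity and does not depend on the number of parameters or facets. The lower bounds use no parameter, no active facet, a linear objective, and quadratic criteria with nearly identity Hessians. So the Lipschitz rate of such a constraint is not inherited, and within the accuracy of (1) it is of no help.

Two ingredients are classical. The upper bound counts critical points by a Bézout theorem, as in work on the algebraic degree of optimization problems [11]. The lower bounds use the chain $t_{j+1}=t_j^d$, the standard source of large Łojasiewicz exponents (see [7]). The difficulty is to enforce this chain with positive definite symmetric matrices and a linear objective alone. We do so with the identities (5) and (6).

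## 2. Preliminaries and Notations

In what follows $P\subset\mathbb R^r$ and $K\subset\mathbb R^n$ are nonempty polytopes, that is, compact convex polyhedra. The maps $A_1,\dots,A_m:\mathbb R^{r+n}\to\mathbb R^n$ and $F:\mathbb R^{r+n}\to\mathbb R^q$ are affine. Vectors are ordered by the nonnegative orthant. Unmarked norms are Euclidean or spectral. The letter $c$ denotes positive constants depending on the data, and $a\asymp b$ means $a\le cb$ and $b\le ca$.

For $\epsilon\ge0$, a point $x\in K$ is an *$\epsilon$-solution* of the vector variational inequality $\mathrm{VVI}(p)$ if
$$
\min_{1\le i\le m}\langle A_i(p,x),x-y\rangle\le\epsilon,\quad\forall y\in K.
$$
This is the condition of [6, Definition 3.1] with $C=\mathbb R^m_+$ and $e=(1,\dots,1)$. The $0$-solutions form the solution set $S(p)$. We consider the problem
$$
\text{VOPVVIC}\qquad \min_{(p,x)\in\Delta}F(p,x),\qquad \Delta=\{(p,x)\in P\times K: x\in S(p)\}.
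$$
Its solutions are the weakly efficient points of $F$ on $\Delta$, and $\mathrm{Min}(\Delta,F)$ is the set of their values. In [6] one has $q=m$. Our examples have a scalar objective $f$, which may be replaced by $fe$ without affecting any assertion.

**Definition 2.1.** A sequence $\{(p_j,x_j)\}\subset P\times K$ is *minimizing* iff:

(i) $d(F(p_j,x_j),\mathrm{Min}(\Delta,F))\to0$;

(ii) $x_j$ is an $\epsilon_j$-solution of $\mathrm{VVI}(p_j)$ for some $\epsilon_j\to0$.

VOPVVIC is *well-posed* iff it has a unique solution and all minimizing sequences converge to it.

Condition (ii) of [6, Definition 4.1] is printed with $F$ in place of the variational inequality. We use the form on which the proof of [6, Theorem 4.1] relies.

**Definition 2.2.** Suppose that VOPVVIC has a unique solution $\bar w$. Let $R(\eta,\epsilon)$ be the supremum of $\|(p,x)-\bar w\|$ over all $p\in P$ and all $\epsilon$-solutions $x$ of $\mathrm{VVI}(p)$ with $\|F(p,x)-F(\bar w)\|\le\eta$. The *order* of the problem is the infimum of the numbers $\gamma\ge1$ such that $R(\eta,0)\le c\eta^{1/\gamma}$ for all $\eta\ge 0$, or equivalently,
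$$
\|w-\bar w\|^\gamma\le c\|F(w)-F(\bar w)\|,\quad\forall w\in\Delta.
$$
We write $\Gamma(n,m)$ for the supremum of the orders of all such problems with given $n$ and $m$.

**Definition 2.3.** Let $0<\theta\le1/2$. The problem is *$\theta$-isotropic* iff $P$ is a single point, $K=[-3,3]^n$, the objective is a linear function $f:\mathbb R^n\to\mathbb R$, and
$$
A_i(x)=Q_ix-b_i,\qquad Q_i=Q_i^T,\quad\|Q_i-I\|\le\theta,\quad\|b_i\|\le1.
$$
It is *separable* iff, in addition, every $Q_i$ is diagonal.

Let $\Lambda$ be the unit simplex of $\mathbb R^m$. For $\lambda\in\Lambda$ put $A_\lambda=\sum\lambda_iA_i$, and define $Q_\lambda$ and $b_\lambda$ likewise. By the minimax theorem on $\Lambda\times K$, a point $x\in K$ is an $\epsilon$-solution of $\mathrm{VVI}(p)$ if and only if some $\lambda\in\Lambda$ satisfies
$$
\langle A_\lambda(p,x),x-y\rangle\le\epsilon,\quad\forall y\in K. \tag{2}
$$

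## 3. Upper Bounds for the Order of Well-posedness

In this section we bound the order by the degree of certain plane curves. With $k=\min\{m-1,n\}$, put
$$
D(n,k)=2^k\binom{2n+k+1}{k},\qquad
\gamma(n,m)=\begin{cases}n,&m=2,\\ D(n,k),&m\ne2.\end{cases}
$$
Then $\gamma(n,1)=1$. For $m\ge2$ we have $\gamma(n,m)\le(22n/k)^k$, because $2n+k+1\le4n$ and $\binom Nk\le(2.72N/k)^k$.

We first recall the multihomogeneous Bézout theorem.

**Lemma 3.1.** See [10]. *Consider $N_1+\dots+N_s$ equations on the complex space $\mathbb P^{N_1}\times\dots\times\mathbb P^{N_s}$, the $i$-th being homogeneous of degree $d_{ij}$ in the $j$-th group of variables. The number of isolated solutions is at most the coefficient of $\prod_j\xi_j^{N_j}$ in $\prod_i\sum_jd_{ij}\xi_j$.*

**Lemma 3.2.** *Let $Z\subset\mathbb R^N$ be a polytope, let $B_0,\dots,B_k:\mathbb R^N\to\mathbb R^n$ and $\pi:\mathbb R^N\to\mathbb R^2$ be affine, and let*
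$$
W=\{\pi(z):z\in Z,\ 0\in\operatorname{conv}\{B_0(z),\dots,B_k(z)\}\}.
$$
*Then there are finitely many nonzero real polynomials, each of degree at most $D(n,k)$, whose product vanishes on the boundary $\partial W$.*

*Proof.* We first prove this for a dense set of tuples $B=(B_i)$, with a number of polynomials bounded in terms of $Z$, $n$ and $k$.

Since $W$ is compact, a point of $\partial W$ has the form $\pi(z)$, where $z\in Z$ and $\sum\lambda_iB_i(z)=0$ for some $\lambda$ in the unit simplex. Let $\Lambda'$ and $Z'$ be the faces containing $\lambda$ and $z$ in their relative interiors. There are finitely many such pairs of faces, so we may fix one. Take affine coordinates $t\in\mathbb R^a$ on $\Lambda'$ and $z\in\mathbb R^b$ on $Z'$, where $a\le k$. Then $\sum\lambda_iB_i$ becomes a map $\beta(t,z)$ that is affine in each of $t$ and $z$. The correspondence $B\mapsto\beta$ is linear and onto the space of all such maps.

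At the point in question the derivative of $(\beta,\pi)$ is not onto $\mathbb R^{n+2}$, for otherwise $\pi(z)$ would be interior to $W$. Hence some nonzero $(y,\alpha)\in\mathbb R^n\times\mathbb R^2$ satisfies
$$
\beta(t,z)=0,\qquad y^T\partial_z\beta+\alpha^T\partial_z\pi=0,\qquad y^T\partial_t\beta=0. \tag{3}
$$
If $y=0$, then all of $\pi(Z')$ lies on a line, and one linear polynomial suffices for this pair of faces.

For the remaining case, let $\Sigma$ be the set of complex solutions of (3) in
$$
\mathcal U=\mathbb C^a\times\mathbb C^b\times\{[y:\alpha]\in\mathbb P^{n+1}:y\ne0\}.
$$
The value and first derivatives of $\beta$ at one point can be prescribed freely. So at each point of $\mathcal U$, the system (3) imposes $n+b+a$ independent affine conditions on $\beta$. Since $\dim\mathcal U=n+b+a+1$, the theorem on fibre dimensions gives $\dim\Sigma\le1$ for all $\beta$ outside a proper algebraic subset. The real tuples $B$ for which this holds on every pair of faces are dense. We call them generic.

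Let $B$ be generic. The Zariski closure of $\pi(\Sigma)$ in $\mathbb C^2$ consists of a curve $E$, possibly empty, and finitely many points. The number of these points is at most the number of irreducible components of $\Sigma$, which Bézout's inequality bounds in terms of $a,b,n$. We cover the real ones by lines.

All but finitely many points of $E$ have a nonempty finite preimage in $\Sigma$. A general line meets $E$ in $\deg E$ distinct points of this kind. Therefore (3), together with the equation saying that $\pi(z)$ lies on that line, has at least $\deg E$ isolated solutions. Note that $\partial_z\beta$ depends only on $t$, and $\partial_t\beta$ only on $z$. By Lemma 3.1, $\deg E$ is at most the coefficient of $\xi_1^a\xi_2^b\xi_3^{n+1}$ in
$$
(\xi_1+\xi_2)^n(\xi_1+\xi_3)^b(\xi_2+\xi_3)^a\,\xi_2 .
$$
A term of degree $a$ in $\xi_1$ has degree at least $b-a$ in $\xi_3$. So the coefficient vanishes unless $b\le n+a+1$, and in that case it is at most $2^a\binom{n+b}a\le D(n,k)$. The real or the imaginary part of an equation of $E$ is then a polynomial of the required kind. This proves the claim for generic $B$.

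Now let $B$ be arbitrary, and put $\tilde Z=Z\times[-1,1]^n$. For each $j\ge1$ choose a tuple $B^j$, generic for $\tilde Z$ and the map $(z,s)\mapsto\pi(z)$, such that
$$
\|B^j_i(z,s)-B_i(z)-s/j\|_\infty\le1/j\quad\text{on }\tilde Z,\qquad i=0,\dots,k.
$$
Let $W_j$ be the corresponding plane set. If $\sum\lambda_iB_i(z)=0$, then $s\mapsto s-j\sum\lambda_iB_i^j(z,s)$ maps the cube into itself and has a fixed point. Thus $W\subset W_j$. On the other hand, $\sum\lambda_iB^j_i(z,s)=0$ implies $\|\sum\lambda_iB_i(z)\|_\infty\le2/j$. By compactness, a point outside $W$ lies outside $W_j$ for all large $j$.

Given $w\in\partial W$, take $w'\notin W$ as close to $w$ as we like. The segment $[w,w']$ meets $\partial W_j$ for large $j$, so $d(w,\partial W_j)\to0$. By the first part, a product $h_{j1}\cdots h_{jJ}$ of nonzero polynomials of degree at most $D(n,k)$ vanishes on $\partial W_j$, with $J$ independent of $j$. Normalize each coefficient vector to have norm one, and pass to a subsequence along which all of them converge. The limit polynomials are nonzero, and their product vanishes on $\partial W$. ■

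**Lemma 3.3.** *Let $Z\subset\mathbb R^N$ be a polytope, let $B_1,\dots,B_m:\mathbb R^N\to\mathbb R^n$ be affine, and let*
$$
M=\{z\in Z:0\in\operatorname{conv}\{B_1(z),\dots,B_m(z)\}\}.
$$
*Let $\ell,\rho$ be affine functions such that, on $M$, $\rho\ge0$ and $\rho=0$ implies $\ell=0$. Then $|\ell|^{\gamma(n,m)}\le c\rho$ on $M$.*

*Proof.* Suppose first that $m\ne2$. By Carathéodory's theorem, $M$ is a finite union of sets of the same kind defined by $k+1$ of the maps. So we may assume $m=k+1$. Apply Lemma 3.2 with $\pi=(\ell,\rho)$. For $\sigma\in\ell(M)\setminus\{0\}$ put
$$
v(\sigma)=\min\{\rho(z):z\in M,\ \ell(z)=\sigma\}>0.
$$
Then $(\sigma,v(\sigma))\in\partial W$, so $h(\sigma,v(\sigma))=0$ for one of finitely many polynomials $h$ of degree at most $D(n,k)$. After dividing each $h$ by a power of its second variable, we may assume $h(\cdot,0)\not\equiv0$. For small $|\sigma|$ we obtain
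$$
|\sigma|^{D(n,k)}\le c|h(\sigma,0)|=c|h(\sigma,0)-h(\sigma,v(\sigma))|\le c\,v(\sigma).
$$
Away from $\sigma=0$, the function $v$ has a positive lower bound by compactness. This proves the assertion.

Now let $m=2$. Then $M$ is the union of the polytopes
$$
M_t=\{z\in Z:(1-t)B_1(z)+tB_2(z)=0\},\qquad 0\le t\le1 .
$$
Since $|\ell|^n-c\rho$ is convex, it is enough to find one constant that works at all their vertices. If there is none, there are $t_j\to t_0$ and vertices $z_j$ of $M_{t_j}$ with $|\ell(z_j)|^n>j\rho(z_j)$. In particular $\rho(z_j)>0$ and $\rho(z_j)\to0$.

Along a subsequence, each $z_j$ is determined by the same selection of $N$ linearly independent active constraints. At most $n$ of these depend on $t$. By Cramer's rule $z_j=z(t_j)$, where the coordinates of $z(t)$ have numerators and a common denominator of degree at most $n$.

Being bounded along $\{t_j\}$, the rational function $z$ has no pole at $t_0$. Moreover $z(t_0)\in M$ and $\rho(z(t_0))=0$. Hence $\ell(z(t_0))=0$ and $|\ell(z_j)|\le c|t_j-t_0|$. The numerator of $\rho(z(t))$ is a nonzero polynomial of degree at most $n$, so $|t_j-t_0|^n\le c\rho(z_j)$ for large $j$. This contradicts the choice of $z_j$. ■

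**Theorem 3.1.** *Let the data be affine and let $P,K$ be polytopes. If* VOPVVIC *has a unique solution, then*
$$
R(\eta,\epsilon)\le c\,(\eta+\sqrt\epsilon\,)^{1/\gamma(n,m)},\quad\forall\eta,\epsilon\ge0 .
$$
*In particular the problem is well-posed, and its order is at most $\gamma(n,m)$.*

*Proof.* Let $\mu$ bound all $\|A_i\|$ on $P\times K$. For a nonempty face $G$ of $K$, let $N_G$ be the normal cone of $K$ at the relative interior points of $G$. It is contained in the normal cone at every point of $G$. Let $Z_G$ be the polytope of all $z=(p,x,\nu,s,\rho)$ with
$$
p\in P,\quad x\in G,\quad\nu\in N_G,\quad\|\nu\|_\infty\le\mu,\quad
\|s\|_\infty\le\rho\le1,\quad\|F(p,x)-F(\bar w)\|_\infty\le\rho .
$$
Put $B_i(z)=A_i(p,x)+\nu-s$, and let $M_G$ be the set defined in Lemma 3.3. If $z\in M_G$ and $\rho=0$, then $(p,x)\in\Delta$ by (2), and $F(p,x)=F(\bar w)$. So $(p,x)$ is a solution and equals $\bar w$. Applying Lemma 3.3 to each coordinate of $(p,x)-\bar w$, we get
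$$
\|(p,x)-\bar w\|\le c\rho^{1/\gamma(n,m)}\quad\text{on every }M_G. \tag{4}
$$

Now let $x$ be an $\epsilon$-solution of $\mathrm{VVI}(p)$ with $\|F(p,x)-F(\bar w)\|\le\eta$, and take $\lambda$ as in (2). Let $x'$ be the projection of $x-A_\lambda(p,x)$ on $K$, and put $\nu=x-A_\lambda(p,x)-x'$. Then $\|\nu\|\le\mu$ and $\nu\in N_G$, where $G$ contains $x'$ in its relative interior. From $\langle\nu,x-x'\rangle\le0$ we obtain
$$
\|x-x'\|^2\le\langle A_\lambda(p,x),x-x'\rangle\le\epsilon .
$$
Hence $s=A_\lambda(p,x')+\nu$ has norm at most $c\sqrt\epsilon$, and $\|F(p,x')-F(\bar w)\|\le\eta+c\sqrt\epsilon$. When $\eta+\sqrt\epsilon$ is small, $(p,x',\nu,s,\rho)\in M_G$ with $\rho=c(\eta+\sqrt\epsilon)$, and (4) gives the estimate. Otherwise it follows from the boundedness of $P\times K$. ■

**Remark 3.1.** The square root cannot be dropped in general. For $m=1$, $K=[0,1]$, $A_1(x)=x$, $F=0$ and no parameter, one has $R(0,\epsilon)=\sqrt\epsilon$ for $\epsilon\le1$.

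**Remark 3.2.** Suppose, as in [6, Theorem 4.2], that every $S(p)$ is a singleton. The scalar inequality for $A_1(p,\cdot)$ has a solution, which lies in $S(p)$. So deleting the other criteria does not change $\Delta$, and the order is $1$. For affine data, large orders therefore need a constraint that is well-posed only in the generalized sense, as allowed in [6, Theorem 4.1].

## 4. Lower Bounds for Optimization with a Strongly Convex Quadratic Constraint

In this section we fix $\theta\in(0,1/2]$ and construct $\theta$-isotropic problems of large order. We first check that their constraints have a Lipschitz rate.

**Lemma 4.1.** *In a $\theta$-isotropic problem, the constraint has the solution set $S=\{Q_\lambda^{-1}b_\lambda:\lambda\in\Lambda\}\subset\operatorname{int}K$. Every $\epsilon$-solution $x$ satisfies $d(x,S)\le2\epsilon$.*

*Proof.* The point $x_\lambda=Q_\lambda^{-1}b_\lambda$ has norm at most $2$, and it is a solution by (2). Let $x$ and $\lambda$ satisfy (2). For every unit vector $v$ we have $x_\lambda-v\in K$, so
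$$
\epsilon\ge\langle Q_\lambda(x-x_\lambda),x-x_\lambda+v\rangle\ge\langle Q_\lambda(x-x_\lambda),v\rangle .
$$
Thus $\|x-x_\lambda\|\le\epsilon/(1-\theta)\le2\epsilon$. The case $\epsilon=0$ identifies $S$. ■

So $S$ is the Pareto set of the strongly convex functions $\frac12x^TQ_ix-b_i^Tx$. By [6, Theorem 3.2] the constraint is well-posed in the generalized sense, and [6, Theorem 4.1] applies.

All our examples are built as follows. Let $T\subset\mathbb R^k$ be a $k$-simplex. Let $Q(t)$ and $b(t)$ be affine in $t$, with $Q(t)$ symmetric and $\|Q(t)-I\|\le\theta$ on $T$. Take as $Q_i$ and $b_i$ the values of $Q$ and $\kappa b$ at the $k+1$ vertices of $T$, where $\kappa>0$ is so small that $\|b_i\|\le1$. By Lemma 4.1,
$$
S=\{x(t):t\in T\},\qquad x(t)=\kappa\,Q(t)^{-1}b(t).
$$
We can increase $m$ by repeating a criterion, and $n$ by adding an identity block on which $b$ vanishes. Neither operation changes the order.

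Let $J_s$ be the $s\times s$ matrix with entries $1$ directly above and below the diagonal and $0$ elsewhere. Then $\|J_s\|\le2$.

**Theorem 4.1.** *For every $n$ there is a $\theta$-isotropic problem with two criteria in $\mathbb R^n$ that has a unique solution and order exactly $n$.*

*Proof.* Take $T=[0,\theta/2]$, $Q(t)=I-tJ_n$, $b(t)=te_1$ and $f(x)=x_n$, where $e_j$ denotes the $j$-th coordinate vector. Then $\|x(t)\|\asymp t$, and Cramer's rule gives $f(x(t))=\kappa t^n/\det Q(t)\asymp t^n$. ■

For more criteria we need the linear objective to behave like a sum of squares on $S$. We use the following form of the classical Desnanot–Jacobi identity.

**Lemma 4.2.** *Let $L$ be a symmetric positive definite matrix of size $s\ge2$. Let $L'$ be its leading principal submatrix of size $s-1$, and let $g$ be its $(1,s)$ cofactor. Then*
$$
(L^{-1})_{11}-(L'^{-1})_{11}=\frac{g^2}{\det L\,\det L'} . \tag{5}
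$$

*Proof.* By the block inversion formula, the left side equals $(L^{-1})_{1s}^2/(L^{-1})_{ss}$. Substitute $(L^{-1})_{1s}=g/\det L$ and $(L^{-1})_{ss}=\det L'/\det L$. ■

**Theorem 4.2.** *For all integers $k\ge1$ and $d\ge2$ there is a $\theta$-isotropic problem with $k+1$ criteria in $\mathbb R^{k(2d+1)}$ that has a unique solution and order exactly $2d^k$.*

*Proof.* Consider the matrix
$$
L(u,v)=I-uJ_{d+1}+v(e_1e_{d+1}^T+e_{d+1}e_1^T),\qquad |u|,|v|\le\theta/3 .
$$
It is within $\theta$ of the identity, and so is its leading submatrix $L'(u)=I-uJ_d$. Its $(1,d+1)$ cofactor is affine in $v$. The value at $v=0$ is $u^d$, and the coefficient of $v$ is $-U(u)$, where $U(u)=\det(I-uJ_{d-1})\asymp1$.

Let $T\subset[-\theta/3,\theta/3]^k$ be a simplex with $0$ in its interior, and put $t_{k+1}=0$. Let $Q(t)$ be block diagonal with the $2k$ blocks
$$
L(t_j,t_{j+1}),\quad L'(t_j),\qquad j=1,\dots,k,
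$$
and let $b$ equal $e_1$ in each block. Let $f(x)$ be the sum of the first coordinates of $x$ in the blocks $L$, minus the sum of its first coordinates in the blocks $L'$. By (5),
$$
f(x(t))\asymp\sum_{j=1}^kg_j(t)^2,\qquad g_j(t)=t_j^d-t_{j+1}U(t_j).
$$

Put $\sigma=\max_j|g_j(t)|$, which is bounded on $T$. Since $|t_j|^d\le\sigma+c|t_{j+1}|$, downward induction gives $|t_j|\le c\,\sigma^{1/d^{k+1-j}}$. Therefore
$$
\|x(t)-x(0)\|\le c\|t\|\le c\,f(x(t))^{1/(2d^k)},\quad\forall t\in T .
$$
As $f(x(0))=0$, the point $x(0)$ is the unique solution, and the order is at most $2d^k$.

Conversely, for small $\tau>0$ put $t_1=\tau$ and $t_{j+1}=t_j^d/U(t_j)$ for $j<k$. Then $t\in T$, $g_j(t)=0$ for $j<k$, and $g_k(t)=t_k^d\asymp\tau^{d^k}$. So $f(x(t))\asymp\tau^{2d^k}$. The component of $x(t)$ in the block $L'(t_1)$ is $\kappa(e_1+\tau e_2+O(\tau^2))$, and hence $\|x(t)-x(0)\|\asymp\tau$. Thus the order is at least $2d^k$. ■

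**Theorem 4.3.** *Let $n,m\ge2$ and $k=\min\{m-1,n\}$. Then* (1) *holds. It remains true if the supremum defining $\Gamma(n,m)$ is restricted to $\theta$-isotropic problems.*

*Proof.* The upper bounds follow from Theorem 3.1, and equality for $m=2$ follows from Theorem 4.1.

If $k\le n/5$, apply Theorem 4.2 with $d=\lfloor(n/k-1)/2\rfloor\ge2$. We have $k(2d+1)\le n$ and $n/k<2d+3\le4d$. So the order $2d^k$ exceeds the lower bound in (1).

If $k>n/5$, there is a problem of order at least $2^{n/5}$. For $n\ge5$ it comes from Theorem 4.2 with $d=2$ and $\lfloor n/5\rfloor$ in place of $k$. For $n\le4$ it comes from Theorem 4.1. Clearly $2^{n/5}\ge2^{k/5}$. Also $2^{n/5}\ge(n/(4k))^k$, because $s\le2^{4s/5}$ for all $s>0$. ■

Finally we turn to separable problems. Here $f(x(t))$ is a sum of ratios of affine functions, and Lemma 4.2 gives nothing. We replace it by an identity whose denominators define the six chords through four points of the parabola $v=u^2$.

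**Lemma 4.3.** *For $|u|,|v|\le\theta/5$, the six denominators in*
$$
\psi(u,v)=\frac{16v}{1-v}+\frac{16}{1-4v}-\sum_{\pm}\frac{9(1+2v)}{1-2v\pm u}+\sum_\pm\frac{1-2v}{1+2v\pm3u}
$$
*are within $\theta$ of $1$, and $\psi(u,v)\asymp(v-u^2)^2$.*

*Proof.* The first assertion is clear. Put $h=v-u^2$ and $H=(1-v)(1-4v)$. The three successive pairs of denominators have the products $H$, $H+h$ and $H+9h$. Adding the terms in pairs gives
$$
\psi=2(1-4v^2)\Big(\frac8H-\frac9{H+h}+\frac1{H+9h}\Big)=\frac{144(1-4v^2)\,h^2}{H(H+h)(H+9h)} . \tag{6}
$$
The coefficient of $h^2$ lies between two positive constants. ■

**Theorem 4.4.** (i) *For every $k\ge1$ there is a separable $\theta$-isotropic problem with $k+1$ criteria in $\mathbb R^{6k}$ that has a unique solution and order exactly $2^{k+1}$.*

(ii) *Every nonempty compact real algebraic set $V$ is homeomorphic to the solution set of a separable $\theta$-isotropic problem, with $n$ and $m$ depending on $V$, whose feasible set $S$ is a smoothly embedded simplex.*

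*Proof.* Let $u_j,v_j$ be finitely many affine functions bounded by $\theta/5$ in absolute value on a simplex $T$. For each $j$, put the six denominators of $\psi(u_j(t),v_j(t))$ on the diagonal of $Q(t)$, and put the signed numerators in the corresponding entries of $b(t)$. Let $f$ be the sum of the coordinates. By Lemma 4.3,
$$
f(x(t))=\kappa\sum_j\psi(u_j(t),v_j(t))\asymp\sum_j\big(v_j(t)-u_j(t)^2\big)^2 . \tag{7}
$$

(i) Take $T\subset[-\theta/5,\theta/5]^k$ with $0$ in its interior, and $(u_j,v_j)=(t_j,t_{j+1})$ for $j=1,\dots,k$, where $t_{k+1}=0$. The estimates for $f$ in the proof of Theorem 4.2 apply with $d=2$ and $U=1$. Along the curve used there, the coordinate $-9\kappa(1+2t_2)/(1-2t_2+t_1)$ equals $-9\kappa(1-\tau+O(\tau^2))$. So again $\|x(t)-x(0)\|\asymp\tau$, and the order is $2^{k+1}$.

(ii) By introducing a variable for each monomial needed, we can describe $V$ by affine equations and equations $t_l=t_it_j$. With one more variable $s$, such a product equation becomes the pair
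$$
s=(t_i-t_j)^2,\qquad s+4t_l=(t_i+t_j)^2 .
$$
All the new variables are polynomials in the old ones. Hence $V$ is homeomorphic to a compact set $V'\subset\mathbb R^k$ defined by finitely many equations $v_j=u_j^2$ with $u_j,v_j$ affine.

Choose a $k$-simplex $T\supset V'$. Replacing $(u_j,v_j)$ by $(\sigma u_j,\sigma^2v_j)$ with small $\sigma>0$ leaves $V'$ unchanged and gives the bound $\theta/5$ on $T$. Carry out the construction above. Then add an identity block of size $k$ on which $b(t)=t$, and give its coordinates the coefficient $0$ in $f$. Now $t\mapsto x(t)$ is a smooth embedding of $T$. By (7), the minimum of $f$ on $S$ is $0$, and it is attained exactly on $x(V')$. ■
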